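# Kernel estimates of density derivatives and of the logarithmic derivative that are nearly minimax around every Hölder density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the derivatives and of the logarithmic derivative of a density on $[0,\infty)^d$ from $n$ independent observations. The Hölder smoothness $\beta>0$ and a bound on the Hölder norm are known, and the density may have arbitrary zeros. To each density $f$ we attach a shrinking band whose width solves a fixed point equation. For every derivative of order below $\beta$ and every weighted $L_p$ loss on the cube $[0,e^{\sqrt{\ln n}}]^d$, the minimax risk over this band equals the integral of a pointwise modulus, up to a factor $\exp(C\sqrt{\ln n})=n^{o(1)}$. One estimate, built from iteratively reweighted asymmetric kernels, attains all these risks for every $f$, up to that factor. For $\beta>1$ the same iteration estimates $\nabla f/f$ on the cube, and its $f$-weighted quadratic risk exceeds the local minimax risk by at most such a factor. Explicit exponents are found for densities that vanish on a hyperplane to an order $2\le m<\beta$.

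## 1. Introduction

Let a positive signal $S$ be observed as $X=S\xi$, where the independent noise $\xi$ has the standard gamma law with shape $\alpha$. If $f$ is the density of $X$, then
$$\mathsf E(1/S\mid X=x)=\frac{\alpha-1}{x}-\frac{f'(x)}{f(x)}.$$
Identities of this kind underlie the signal estimation theory of Dobrovidov, Koshkin and Vasiliev (2012). With this application in mind, Dobrovidov and Markovich (2014) differentiated the gamma kernel estimate of Chen (2000) and obtained the mean square rate $n^{-4/7}$ for $f'$. They chose this kernel because its shape and its variance change along the semi-axis. They also observed that the bandwidth which suits $f$ does not suit $f'$.

This raises three questions. What accuracy is possible at a given point for a given density? Can one estimate reach it for all derivatives at once? Can the ratio $f'/f$ be estimated equally well, although its denominator may vanish?

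Earlier work gives partial answers. For one linear functional and a fixed convex class, the minimax risk is described by a modulus of continuity (Donoho and Liu, 1991; Donoho, 1994; Juditsky and Nemirovski, 2009). Worst-case $L_p$ rates were studied by Goldenshluger and Lepski (2014), and for gamma kernels by Ouimet (2026). Pointwise rates that improve where $f$ is small were found by Patschkowski and Rohde (2016) for $\beta\le2$. Ray and Schmidt-Hieber (2016) treated larger $\beta$ in related white noise models, under a flatness condition. That condition excludes the quadratic zero of the Maxwell density, which is the test case of Dobrovidov and Markovich. Minimax results for the logarithmic derivative assume a Lipschitz or Hölder condition on it (Wibisono, Wu and Yang, 2024), a positive lower bound on $f$ (Dou et al., 2024), or log-concavity (Lewis et al., 2025).

Our aim is to answer the three questions, up to a factor $n^{o(1)}$, for every Hölder density, in every dimension and with no condition on the zeros. As in Cai and Low (2015), the benchmark depends on the individual function.

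The main difficulty is the lower bound for integrated losses. Each point has its own least favourable perturbation. Near the zeros of $f$ these perturbations overlap on many scales, and they must be combined without losing smoothness or positivity. Lemmas 3 and 4 do this. The use of convex sets of Taylor polynomials there is inspired by Fefferman (2005). Lemma 2 is a version of the Donoho–Liu construction, and the contraction in Lemma 1 resembles the iteration for Lewis weights in Cohen and Peng (2015).

## 2. Main results

Let $X_1,\dots,X_n$ be i.i.d. on $\Omega=[0,\infty)^d$. Fix $\beta,L>0$, and let $k$ be the largest integer strictly below $\beta$. The norm $\|\varphi\|$ is the largest of the numbers $\sup|\partial^\alpha\varphi|$, $|\alpha|\le k$, and of the $(\beta-k)$-Hölder constants of the derivatives of order $k$. The *jet* of $\varphi$ at $x$ is
$$J_x\varphi=(\partial^\alpha\varphi(x))_{|\alpha|\le k}\in\mathbb R^D.$$
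Thus $a\cdot J_x\varphi$, with $a\in\mathbb R^D$, is an arbitrary linear combination of derivatives.

Throughout, $f$ is a probability density with $\|f\|\le L$, and $\mathcal G=\{g\ge0:\|g\|\le L+1\}$. Compactness refers to locally uniform convergence of jets, so $\mathcal G$ is compact.

Unless stated otherwise, the constants $c,C>0$ depend only on $\beta,d,L$, and $n$ exceeds such a constant. The letter $\Lambda$ denotes a factor $\exp(C\sqrt{\ln n})$. All three may change from line to line. Put
$$r_n=n^{-\beta/(2\beta+d)},\qquad W_n=[0,e^{\sqrt{\ln n}}]^d.$$
All proofs are given in the Appendix.

We first define the neighbourhood of $f$. If the density is known only to within $\rho$, the variance of a kernel estimate is governed by $f+\rho$, and this variance in turn determines $\rho$. This suggests the equation
$$\rho(x)=\sup\Big\{\varphi(x):\ \|\varphi\|\le1,\ \ n\int_\Omega\frac{\varphi^2}{f+\rho}\le1\Big\}.\tag{1}$$

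**Lemma 1** (band width). *Equation (1) has a unique solution that is continuous, bounded and bounded away from zero. It satisfies*
$$c\,(1/n+r_nf)\le\rho\le Cr_n.$$
*If $\|\psi\|\le1$ and $n\int\psi^2/(f+|\psi|)\le1$, then $|\psi|\le\rho$.*

Define
$$\mathcal S=\{g\ge0:\ \|g-f\|\le1,\ |g-f|\le\rho\},\qquad U_n(f)=\Big\{g\in\mathcal S:\int g=1\Big\}.$$
By Lemma 1, the band $U_n(f)$ is nowhere wider than a multiple of the usual pointwise rate $r_n$. It contains all densities with $\|g-f\|\le1$ that lie within Hellinger distance $cn^{-1/2}$ of $f$.

The *envelope* of a set $\mathcal C\subset\mathcal G$ is the continuous function $v=1/n+\sup_{g\in\mathcal C}g$. For an envelope $v$ put
$$\Phi(v)=\Big\{\varphi:\ \|\varphi\|\le1,\ |\varphi|\le v,\ n\int\frac{\varphi^2}{v}\le1\Big\},\qquad \omega_v(x,a)=\sup_{\varphi\in\Phi(v)}a\cdot J_x\varphi.\tag{2}$$
Let $u$ be the envelope of $\mathcal S$. We shall show that $\omega_u(x,a)$ is the local accuracy of estimation of $a\cdot J_xf$.

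We now construct the kernels. Let $\tau=(\ln n)^3/n$ and $B_z=\Omega\cap(z+[-1,1]^d)$. Given an envelope $v$, let $V_z$ consist of the functions on $B_z$ with Hölder norm at most $L+1$ and with $|\varphi|\le v$. The formula
$$\hat\omega_z(a)=\sup\Big\{a\cdot J_z\varphi:\ \varphi\in V_z,\ \int_{B_z}\varphi^2/v\le\tau\Big\}$$
defines a norm on $\mathbb R^D$.

**Lemma 2** (kernel). *Let $\hat\omega_z(a)=1$, and let $\varphi_*$ maximize $a\cdot J_z\varphi-\tau^{-1}\int_{B_z}\varphi^2/v$ over $V_z$. The kernel $K=2\varphi_*/(\tau v)$, extended by zero outside $B_z$, satisfies*
$$\sup_{\varphi\in V_z}\Big|a\cdot J_z\varphi-\int K\varphi\Big|\le1,\qquad\int K^2v\le\frac4\tau,\qquad|K|\le\frac2\tau.$$

The shape of $K$ follows the boundary of $\Omega$ and the regions where $v$ is small.

Let $N=\lceil\log_2((L+2)n)\rceil+1$ and $\Delta=n^{-3/(\beta-k)}$. Split the sample into $2N$ blocks of size $n_1=\lfloor n/(2N)\rfloor$, and put $\mathcal C_0=\mathcal G$. For $j=0,\dots,2N-1$ perform the following steps.

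1. Let $v=v_j$ be the envelope of $\mathcal C_j$.
2. For each $z\in\Omega\cap\Delta\mathbb Z^d$, choose $a_{z,1},\dots,a_{z,D}$ on the unit sphere of $\hat\omega_z$ with the largest absolute determinant. Let $Y_{z,i}$ be the mean, over block $j$, of the kernel of Lemma 2 for $a_{z,i}$.
3. Put $\mathcal C_{j+1}=\{g\in\mathcal G:\ |a_{z,i}\cdot J_zg-Y_{z,i}|\le2\text{ for all }z,i\}$. If this set is empty, put $\mathcal C_{j+1}=\{0\}$.

The estimate $\hat f$ is any element of $\mathcal C_{2N}$. All choices are made from compact sets and are taken measurable. The estimate is a nonnegative Hölder function that depends only on the sample and on $\beta,L$.

**Theorem 1** (upper bound). *Let the sample have any density $g\in U_n(f)$. With probability at least $1-e^{-c\ln^2n}$,*
$$|a\cdot J_x(\hat f-g)|\le C(\ln n)^5\,\omega_u(x,a)\qquad\text{for all }x\in\Omega,\ a\in\mathbb R^D.$$

The converse rests on two deterministic facts. The first replaces an envelope by one smooth function. The second replaces the extremal functions of (2), which differ from point to point, by one family with small overlap.

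**Lemma 3** (smooth envelope). *Let $\mathcal C\subset\mathcal G$ be nonempty, compact and convex, with envelope $v$. There is a function $\bar g$ such that $\|\bar g\|\le\Lambda$ and $\bar g\ge v/\Lambda$, and such that at each $x$ the number $\bar g(x)-1/n$ is a convex combination of values $g(x)$, $g\in\mathcal C$.*

**Lemma 4** (perturbations). *For every envelope $v$ there is a locally finite family $(\psi_i)$ with the following properties. Each $\psi_i$ is supported in a cube of side 2, has $\|\psi_i\|\le\Lambda$, and satisfies $|\psi_i|\le|\varphi_i|$ for some $\varphi_i\in\Phi(v)$. Each point lies in at most $\Lambda$ supports. Finally,*
$$\max_i|a\cdot J_x\psi_i|\ge\omega_v(x,a)/\Lambda\qquad\text{for all }x\in\Omega,\ a\in\mathbb R^D.$$

**Theorem 2** (lower bound). *There is one prior $\Pi$ on $U_n(f)$ such that, for every $x\in W_n$, every $a\in\mathbb R^D$ and every statistic $\tilde T$,*
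$$\int\mathsf P_g\big\{|\tilde T-a\cdot J_xg|\ge\omega_u(x,a)/\Lambda\big\}\,\Pi(dg)\ge\frac14.$$

Since the prior does not depend on $x$, this bound can be integrated.

**Corollary** (integrated risk). *Let $p>0$, let $\mu$ be a $\sigma$-finite measure on $W_n$, and let $a(\cdot)$ be measurable. Put $I=\int\omega_u(x,a(x))^p\mu(dx)$. With constants that also depend on $p$,*
$$\frac I\Lambda\le\inf_{\tilde T}\sup_{g\in U_n(f)}\mathsf E_g\int|\tilde T(x)-a(x)\cdot J_xg|^p\,\mu(dx)\le C(\ln n)^{5p}I.$$
*The upper bound holds for $\tilde T(x)=a(x)\cdot J_x\hat f$.*

The infimum includes estimates that know $f$, $p$, $\mu$ and $a(\cdot)$, whereas $\hat f$ uses none of them. The mean integrated squared error of the first derivative on $W_n$ is a special case, and so is the mean squared error at a point.

We turn to the logarithmic derivative, with $\beta>1$. Let $v_{2N}$ be the envelope of $\mathcal C_{2N}$. All envelopes lie between $1/n$ and $L+2$. Hence for each $x$ there is a first $j\in[N,2N)$ with $v_{j+1}(x)\ge v_j(x)/2$. For this $j$, let $g_x$ maximize $g(x)$ over $\mathcal C_{j+1}$, and set
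$$\hat s(x)=\frac{(\nabla g_x)(x)}{v_{j+1}(x)}.\tag{3}$$
Define the loss and the local minimax risk by
$$\mathcal L(\tilde s,g)=\int_{g>0}\Big|\tilde s-\frac{\nabla g}g\Big|^2g\,d\mu,\qquad\mathcal R_n(f)=\inf_{\tilde s}\sup_{g\in U_n(f)}\mathsf E_g\mathcal L(\tilde s,g).$$

**Theorem 3** (logarithmic derivative). *Let $\beta>1$. For every density $f$ with $\|f\|\le L$ and every $\sigma$-finite measure $\mu$ on $W_n$,*
$$\mathsf E_f\mathcal L(\hat s,f)\le\Lambda\,\mathcal R_n(f).$$

## 3. Results for Maxwell-type densities

We now evaluate the risks near a zero of finite order. Fix $x^0\in\Omega$ and an integer $m$ with $2\le m<\beta$, and write $y=x_1-x_1^0$. Assume that
$$f(x)\le C|y|^m\ \text{ on }\Omega,\qquad f(x)\ge c|y|^m\ \text{ near }x^0.\tag{4}$$
In this section and in the proof of Theorem 4, constants may depend on $f$, $x^0$ and $\mu$. Put
$$\nu=\frac{\beta}{\beta(m+1)+m(d-1)}.$$

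**Theorem 4** (exponents). *Assume (4).*

*(a) For $0\le j\le k$, the minimax mean squared error for $\partial_1^jg(x^0)$ over $g\in U_n(f)$ is $n^{-2\gamma_j+o(1)}$, where*
$$\gamma_j=\begin{cases}\dfrac{\beta-j}{2\beta+d-m},&2j+1\ge m,\\[3mm]\dfrac{(\beta-j)\,\big(1+(m-2j-1)\nu\big)}{2\beta-2j+d-1},&2j+1<m.\end{cases}$$

*(b) Let $x^0$ be an interior point, and let $\mu$ be Lebesgue measure on a sufficiently small fixed cube centred at $x^0$. Then*
$$\mathcal R_n(f)=n^{-\min\{(m-1)\nu,\ (2\beta-2)/(2\beta+d)\}+o(1)}.$$

By Section 2, $\hat f$ and $\hat s$ attain these rates at $f$ without knowing the position or the order of the zero.

For the Maxwell density $\sqrt{2/\pi}\,x^2e^{-x^2/2}$ we have $d=1$, $x^0=0$ and $m=2$. Take $\beta=3$, for which the usual mean square rate for $f'$ is $n^{-4/7}$. At the origin the local minimax rates are faster: $n^{-4/5+o(1)}$ for $f'$ and $n^{-4/3+o(1)}$ for $f$.

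For $d=m=2$ we get $\gamma_0=2\beta/(3\beta+2)>1/2$. An ordinary estimate with a compactly supported kernel and one small bandwidth has variance of order $1/n$ at $x^0$. It therefore loses a power of $n$, however that bandwidth is chosen.

Zeros have the opposite effect on the logarithmic derivative. For $d=1$, one interior quadratic zero gives $\mathcal R_n(f)=n^{-1/3+o(1)}$ for every $\beta>2$.

## 4. Conclusions

Around any Hölder density, the integrated minimax risk for derivatives is determined, up to $n^{o(1)}$, by the pointwise quantities (2). One kernel iteration attains this risk for all derivatives together. Up to the same factor it attains the local minimax risk for the logarithmic derivative.

We do not claim that the factor $\exp(C\sqrt{\ln n})$ is sharp. The procedure needs $\beta$ and $L$ and is defined through infinite-dimensional convex programs, whose numerical solution we have not studied. Optimality refers to Hölder classes, so additional structure, such as that of gamma mixtures, may allow faster rates. Dependent observations are not covered.

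## Appendix: Proofs of the statements

Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. Write $\chi_{x,t}=\chi((\cdot-x)/t)$.

Let $\|\varphi\|\le1$, $0<t_1\le t\le1$ and $j\le k$. For the box $Q=x+[0,t_1]\times[0,t]^{d-1}$ we have
$$|\partial_1^j\varphi(x)|\le Ct^{\beta-j}+Ct_1^{-j}(t_1t^{d-1})^{-1/2}\|\varphi\|_{L_2(Q)}.\tag{5}$$
To see this, average $\partial_1^j\varphi$ with a smooth product kernel that is supported inside $Q$ and reproduces polynomials of degree $k$ at $x$. The first term bounds the bias. Integration by parts and the Cauchy–Schwarz inequality give the second.

**Proof of Lemma 1.** Denote the right side of (1) by $\Gamma\rho$. Consider the continuous functions that are bounded and bounded away from zero, with the complete metric $\sup|\ln(\rho/\rho')|$. The map $\Gamma$ preserves this space. Indeed, $\Gamma\rho\le1$, it is the supremum of an equicontinuous family, and a fixed small multiple of $\chi_{x,1}$ is admissible for every $x$.

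Let $\rho\le\lambda\rho'$ with $\lambda\ge1$. If $\varphi$ is admissible for $\rho$, then $\varphi/\sqrt\lambda$ is admissible for $\rho'$. So $\Gamma$ is a contraction with ratio $1/2$, and it has a unique fixed point.

For $\psi$ as in the lemma, put $\lambda=\sup|\psi|/\rho$. If $\lambda>1$, then $f+|\psi|\le\lambda(f+\rho)$, so $\pm\psi/\sqrt\lambda$ are admissible in (1). This gives $\lambda\le\sqrt\lambda$, a contradiction.

Put $t=n^{-1/(2\beta+d)}$. The choices $\psi=c\chi_{x,1}/n$ and $\psi=cr_nf\chi_{x,t}$ give the lower bound on $\rho$. Every admissible $\varphi$ has $\int\varphi^2\le C/n$, so (5) with $t_1=t$ gives the upper bound. $\Box$

We record two related facts. For any envelope $v$, testing (2) with $c\chi_{x,1}/n$ times a polynomial, and with $cr_nf\chi_{x,t}$, gives
$$\omega_v(x,a)\ge c|a|/n,\qquad\omega_v(x,a)\ge cr_n|a\cdot J_xf|\ \ \text{if }v\ge f.\tag{6}$$
By (1), for $\lambda\ge1$,
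$$v\le\lambda(f+\rho)\quad\Longrightarrow\quad|\varphi|\le\sqrt\lambda\,\rho\ \text{ for all }\varphi\in\Phi(v).\tag{7}$$

**Proof of Lemma 2.** The set $V_z$ is compact, convex and symmetric. Suppose that $\varphi\in V_z$ has $\int\varphi^2/v=t^2\tau$ with $t>1$. Then $a\cdot J_z\varphi\le t$, so the criterion is at most $t-t^2<0$, which is below its value at zero. Hence $\int\varphi_*^2/v\le\tau$ and $a\cdot J_z\varphi_*\le1$. Together with $|\varphi_*|\le v$, this gives the last two bounds.

The first-order condition at $\varphi_*$ states that, for all $\varphi\in V_z$,
$$a\cdot J_z\varphi-\int K\varphi\le a\cdot J_z\varphi_*-\int K\varphi_*\le1.$$
Applying it to $\pm\varphi$ gives the first bound. $\Box$

**Proof of Theorem 1.**

*1) Coverage.* Condition on the blocks before block $j$, and suppose that $g\in\mathcal C_j$. Then $g\le v_j$, and the restriction of $g$ to $B_z$ lies in $V_z$. By Lemma 2, the bias of $Y_{z,i}$ is at most 1. Bernstein's inequality gives
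$$\mathsf P\{|Y_{z,i}-\mathsf EY_{z,i}|>1\}\le2e^{-n_1\tau/11}.$$

Put $\pi_z=n_1\int_{B_z}g$. If $\pi_z\le1$ and at most one observation of the block falls in $B_z$, the deviation is at most $4/(n_1\tau)\le1$. So the same probability is also at most $\pi_z^2$. Taking the geometric mean of the two bounds, it is at most $2\pi_ze^{-n_1\tau/22}$.

We have $\sum_z\pi_z\le Cn\Delta^{-d}$ and $n_1\tau\ge c\ln^2n$. Therefore, with probability at least $1-e^{-c\ln^2n}$, the density $g$ belongs to every $\mathcal C_j$. We work on this event.

*2) One step.* Let $g'\in\mathcal C_{j+1}$ and $\delta=g'-g$. By Cramer's rule, each $a$ is a combination of the $a_{z,i}$ with coefficients bounded by $\hat\omega_z(a)$. Hence $|a\cdot J_z\delta|\le4D\hat\omega_z(a)$. Multiplying the elements of $V_z$ by $\chi_{z,1}$ shows that $\hat\omega_z(a)\le C(\ln n)^{3/2}\omega_{v_j}(z,a)$.

The set $J_z\Phi(v_j)$ is compact and convex. It follows that $J_z\delta=C(\ln n)^{3/2}J_z\varphi$ for some $\varphi\in\Phi(v_j)$. Given $x$, take the nearest lattice point $z$. By Taylor's formula, the same identity holds at $x$ with an error at most $C(\ln n)^{3/2}\Delta^{\beta-k}\le n^{-2}$. This error is absorbed by (6), so
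$$|a\cdot J_x(g'-g)|\le C(\ln n)^{3/2}\omega_{v_j}(x,a)\quad\text{for all }x,a\text{ and }g'\in\mathcal C_{j+1}.\tag{8}$$

*3) Contraction.* Let $\lambda_j\ge1$ be the least number such that $|g'-f|\le\lambda_j\rho$ for all $g'\in\mathcal C_j$. By Lemma 1, $\lambda_0\le Cn$ and $v_j\le C\lambda_j(f+\rho)$. Now (7), (8) and $|g-f|\le\rho$ give $\lambda_{j+1}\le C(\ln n)^{3/2}\sqrt{\lambda_j}$. Consequently
$$\lambda_j\le C(\ln n)^3(Cn)^{2^{-j}}\le C(\ln n)^3,\qquad j\ge N.\tag{9}$$

Put $\lambda=\max(\lambda_j,2L+1)$. For $g'\in\mathcal C_j$, the function $f+(g'-f)/\lambda$ lies in $\mathcal S$ and is at least $g'/\lambda$. Thus $v_j\le\lambda u$, which implies $\Phi(v_j)\subset\lambda\Phi(u)$. The theorem follows from (8) and (9) with $j=2N-1$. $\Box$

**Proof of Lemmas 3 and 4.**

*1) A tree of cutoffs.* Let $R=e^{\sqrt{\ln n}}$ and $h_j=R^{-j}$. Let $\ell$ be the first index with $h_\ell\le\Delta$. Then $\ell\le C\sqrt{\ln n}$, so both $R^C$ and $C^\ell$ are factors of type $\Lambda$.

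Fix a smooth $\zeta\ge0$ supported in $(-1,1)^d$ whose integer translates sum to 1. A *path* is a sequence $P=(z_0,\dots,z_j)$ with $j\le\ell$ and $z_i\in\Omega\cap h_i\mathbb Z^d$. Its length is $|P|=j+1$, and it is *full* if $j=\ell$. Its parent $P'$ is obtained by deleting $z_j$. Put
$$\zeta_P=\prod_{i\le j}\zeta\big((\cdot-z_i)/h_i\big),\qquad\zeta_\varnothing=1.$$
On $\Omega$, the cutoffs of the children of a path sum to the cutoff of that path. Each point lies in the supports of at most $C^\ell$ cutoffs. Also $|\partial^\alpha\zeta_P|\le Ch_j^{-|\alpha|}$ for $|\alpha|\le k+1$.

We need two estimates:
$$\|\zeta_P\psi\|\le CR^\beta\|\psi\|\quad\text{if the jets of }\psi\text{ vanish at the points of }P',\tag{10}$$
$$\sup_x|J_x(\zeta_P\psi)|\le Cn^{-3}\|\psi\|\quad\text{if }P\text{ is full and }J_{z_\ell}\psi=0.\tag{11}$$

Estimate (10) is clear for $j=0$. Let $j\ge1$ and $\|\psi\|=1$. Within distance $Ch_{j-1}$ of $z_{j-1}$, Taylor's formula gives
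$$|\partial^\alpha\psi|\le Ch_{j-1}^{\beta-|\alpha|}\le CR^\beta h_j^{\beta-|\alpha|}.$$
By Leibniz's rule the last bound holds everywhere for $\zeta_P\psi$. This controls the Hölder quotients at distances above $h_j$. At smaller distances, apply the mean value theorem to each factor in Leibniz's formula, except to the derivatives of $\psi$ of order $k$, for which the Hölder condition is used. This proves (10).

For (11), the same Taylor bound around $z_\ell$ shows that the jet is at most $Ch_\ell^{\beta-k}\|\psi\|$.

*2) Lemma 3.* Put $\mathcal C_\varnothing=\mathcal C$. For a path $P$ with last point $z$, let $\mathcal C_P$ consist of those $g\in\mathcal C_{P'}$ whose jet $J_zg$ is the centroid of $J_z\mathcal C_{P'}$, taken in its affine hull. These sets are nonempty, compact and convex.

We use the classical Minkowski–Radon property. If $b_0$ is the centroid of a compact convex set in $\mathbb R^D$, then for each point $b$ of the set there is a point $b'$ of the set with $b_0=(b+Db')/(D+1)$. Since all functions in $\mathcal C$ are nonnegative, induction along the path shows that
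$$\text{for every }g\in\mathcal C\text{ some }g'\in\mathcal C_P\text{ satisfies }g'\ge(D+1)^{-|P|}g.\tag{12}$$

Choose $g_P\in\mathcal C_P$ for every $P$, and put
$$\bar g=\frac1n+\sum_{P\text{ full}}\zeta_Pg_P=\frac1n+g_\varnothing+\sum_{P\ne\varnothing}\zeta_P(g_P-g_{P'}).$$
The first expression gives the assertion about convex combinations. In the second, $g_P$ and $g_{P'}$ have equal jets at the points of $P'$. So (10) and the overlap bound give $\|\bar g\|\le C^\ell R^\beta\le\Lambda$.

For a full path, any two elements of $\mathcal C_P$ differ by at most $Cn^{-3}$ on the support of $\zeta_P$. By (12), on that support,
$$g_P\ge(D+1)^{-\ell-1}(v-1/n)-Cn^{-3}.$$
Hence $\bar g\ge(D+1)^{-\ell-1}v$.

*3) Lemma 4.* Let $\Phi_P$ consist of the elements of $\Phi(v)$ whose jets vanish at the points of $P$. This set is compact, convex and symmetric. For a path $P$ with last point $z$, choose at most $D$ functions $\varphi_{P,i}\in\Phi_{P'}$ whose jets at $z$ form a basis of largest volume for the span of $J_z\Phi_{P'}$. Each element of $J_z\Phi_{P'}$ is a combination of these jets with coefficients in $[-1,1]$.

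Take the family $\psi_{P,i}=\zeta_P\varphi_{P,i}$. By step 1 it has all the stated properties except possibly the last.

To prove the last property, let $\varphi\in\Phi(v)$ and $e_\varnothing=\varphi$. Inductively choose coefficients $|t_{P,i}|\le(D+1)^{|P'|}$ such that
$$e_P=e_{P'}-\sum_it_{P,i}\varphi_{P,i}\in(D+1)^{|P|}\Phi_P.$$
Telescoping gives
$$\varphi=\sum_{P,i}t_{P,i}\psi_{P,i}+\sum_{P\text{ full}}\zeta_Pe_P.$$
By (11), the jet of the last sum is at most $C^\ell n^{-3}\le n^{-2}$. Therefore
$$|a\cdot J_x\varphi|\le\Lambda\max_{P,i}|a\cdot J_x\psi_{P,i}|+|a|n^{-2}.$$
Take the supremum over $\varphi$ and absorb the last term by (6). $\Box$

**Proof of Theorem 2.** The construction is also needed for Theorem 3, so we give it in a more general form. Call $\mathcal C$ *narrow* if it is compact and convex, $f\in\mathcal C\subset\mathcal G$, and $|g-f|\le\rho\ln^4n$ for all $g\in\mathcal C$. The set $\mathcal S$ is narrow.

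*1) The alternatives.* Let $v$ be the envelope of a narrow set. Take $\bar g$ from Lemma 3. From Lemma 4 keep the finitely many $\psi_i$ whose supports meet $W_n$. Then $|\bar g-f|\le\Lambda\rho$, and $|\psi_i|\le\Lambda\rho$ by (7).

Let $\theta$ be a cutoff with values in $[0,1]$ and $\|\theta\|\le C$, equal to 1 on $W_n+[0,2]^d$ and to 0 outside $W_n+[0,3]^d$. Since $|\psi_i|\le v\le\Lambda\bar g$, we can choose $\kappa=1/\Lambda$ with $\kappa\sum_i|\psi_i|\le\bar g/2$. For signs $\sigma_i=\pm1$ put
$$G_\sigma=(1-\theta)f+\theta\bar g+\kappa\sum_i\sigma_i\psi_i,\qquad\eta_\sigma=\int(G_\sigma-f).$$
Then $0\le G_\sigma\le2v$, and $G_\sigma\ge v/\Lambda$ on the supports of the $\psi_i$. Moreover $\|G_\sigma-f\|\le\Lambda$ and $|G_\sigma-f|\le\Lambda\rho$. The support of $\theta$ has volume at most $\Lambda$, so Lemma 1 gives
$$|\eta_\sigma|\le\int|G_\sigma-f|\le\Lambda r_n,\qquad|\eta_\sigma|f\le\Lambda\rho.$$

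It follows that for some $\varepsilon_0=1/\Lambda$ and all $0\le\varepsilon\le\varepsilon_0$, the function
$$g_{\varepsilon,\sigma}=f+\varepsilon(G_\sigma-f-\eta_\sigma f)$$
belongs to $U_n(f)$ and satisfies
$$f/2+\varepsilon G_\sigma\le g_{\varepsilon,\sigma}\le f+2\varepsilon v.\tag{13}$$

*2) Changing one sign.* Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. Then
$$g_{\varepsilon,\sigma}-g_{\varepsilon,\sigma'}=\pm2\varepsilon\kappa\psi_i^0,\qquad\psi_i^0=\psi_i-f\int\psi_i.$$
We have $\int\psi_i^2/v\le1/n$, and so $(\int\psi_i)^2\le C/n$ by the Cauchy–Schwarz inequality. By (13), the chi-square divergence between the two densities is at most $\Lambda\varepsilon/n$. Decrease $\varepsilon_0$ so that it is at most $1/(4n)$. The two laws of the sample then have chi-square divergence at most $e^{1/4}-1$. Their overlap, that is, the integral of the smaller of their densities, is therefore at least $1/2$.

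*3) The bound.* Take $\mathcal C=\mathcal S$, so that $v=u$. Let $\Pi$ be the law of $g_{\varepsilon_0,\sigma}$ with independent uniform signs. Fix $x\in W_n$ and $a\neq0$, and choose $i$ by Lemma 4. By (6),
$$|a\cdot J_x\psi_i^0|\ge\big(\Lambda^{-1}-Cn^{-1/2}r_n^{-1}\big)\,\omega_u(x,a)\ge\omega_u(x,a)/\Lambda,$$
because $n^{-1/2}r_n^{-1}$ is a negative power of $n$.

Condition on all signs except $\sigma_i$. Any value of $\tilde T$ is at distance at least $\varepsilon_0\kappa|a\cdot J_x\psi_i^0|$ from one of the two possible targets. Such an error thus has probability at least half the overlap, and hence at least $1/4$. $\Box$

**Proof of the Corollary.** The lower bound follows from Theorem 2 and Fubini's theorem. The upper bound on the event of Theorem 1 is immediate. Outside that event, (6) bounds the error by $C|a(x)|\le Cn\,\omega_u(x,a(x))$, and $n^pe^{-c\ln^2n}$ is bounded. $\Box$

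**Proof of Theorem 3.** Where $f(x)>0$, put
$$s=\nabla f/f,\qquad T_x\varphi=\nabla\varphi(x)-\varphi(x)s(x),\qquad M_v(x)=\sup_{\varphi\in\Phi(v)}|T_x\varphi|.$$
Then $T_xf=0$, and $M_v\ge c(1+|s|)/n$ by (6).

*1) Lower bound.* We claim that, for the envelope $v$ of every narrow set,
$$\int_{f>0}\frac{fM_v^2}{v^2}\,d\mu\le\Lambda\,\mathcal R_n(f).\tag{14}$$
Use the densities $g_{\varepsilon,\sigma}$ with uniform signs. Let $\varepsilon$ be independent of the signs and uniform on the set consisting of 0 and the powers of 2 in $[n^{-3},\varepsilon_0]$. This set has at most $C\ln n$ elements. It suffices to show that at each $x\in W_n$ with $f(x)>0$, the Bayes risk for the loss $g|\tilde s-\nabla g/g|^2$ is at least $fM_v^2/(\Lambda v^2)$. All functions below are evaluated at $x$.

Write $[g,g']=g\nabla g'-g'\nabla g$. If the sample laws under $g$ and $g'$ have overlap at least $1/2$, the sum of their two risks at $x$ is at least
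$$\frac12\min_b\Big(g\Big|b-\frac{\nabla g}g\Big|^2+g'\Big|b-\frac{\nabla g'}{g'}\Big|^2\Big)=\frac{|[g,g']|^2}{2gg'(g+g')}.\tag{15}$$
By Lemma 4, choose $i$ with $|T_x\psi_i|\ge M_v/\Lambda$. Group the sign vectors into pairs $\sigma,\sigma'$ that differ only in coordinate $i$. Let $\varepsilon_*$ be the power of 2 in $[n^{-2},2n^{-2})$.

*Case $f>\varepsilon_*v$.* Let $\varepsilon_1$ be the power of 2 in $(\varepsilon_0f/(2v),\varepsilon_0f/v]$. Both $\varepsilon_1$ and $\varepsilon_1/2$ are possible values of $\varepsilon$. The densities of a pair have the form $b_\varepsilon\pm\varepsilon\kappa\psi_i^0$, where $b_\varepsilon$ is affine in $\varepsilon$ and $b_0=f$. Their bracket is $\pm2\varepsilon\kappa[b_\varepsilon,\psi_i^0]$. Since
$$2[b_{\varepsilon_1/2},\psi_i^0]-[b_{\varepsilon_1},\psi_i^0]=[f,\psi_i^0]=f\,T_x\psi_i,$$
one of the two values of $\varepsilon$ gives $|[b_\varepsilon,\psi_i^0]|\ge f|T_x\psi_i|/3$. By (13), both densities are at most $3f$. So for each pair, at this value of $\varepsilon$, the quantity (15) is at least
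$$c\,\varepsilon_1^2\kappa^2|T_x\psi_i|^2/f\ge fM_v^2/(\Lambda v^2).$$

*Case $f\le\varepsilon_*v$.* Compare $g_{0,\sigma}=f$ with $g_{\varepsilon_*,\sigma}$. Their sample laws are within $\Lambda n\varepsilon_*\le1/2$ in total variation, and their bracket is $\varepsilon_*fT_xG_\sigma$. In each pair of sign vectors, at least one has $|T_xG_\sigma|\ge\kappa|T_x\psi_i|$. By (13), $g_{\varepsilon_*,\sigma}\le3\varepsilon_*v$. So for at least half of the sign vectors, (15) is at least
$$cf\kappa^2|T_x\psi_i|^2/v^2\ge fM_v^2/(\Lambda v^2).$$

In both cases the compared pairs of parameters $(\varepsilon,\sigma)$ are disjoint and have total prior mass at least $c/\ln n$. This proves the pointwise bound, and integration gives (14).

*2) Upper bound.* Let the sample have density $f$, and work on the event of the proof of Theorem 1. By (9), the sets $\mathcal C_j$ with $j\ge N$ are narrow. With $j$ and $g_x$ as in (3),
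$$\hat s(x)-s(x)=\frac{T_x(g_x-f)-s(x)/n}{v_{j+1}(x)}.$$
By (8) and the bound $M_{v_j}\ge c|s|/n$, the numerator has length at most $C(\ln n)^{3/2}M_{v_j}(x)$. The denominator is at least $v_j(x)/2$. Hence
$$\mathcal L(\hat s,f)\le C(\ln n)^3\sum_{j=N}^{2N-1}\int_{f>0}\frac{fM_{v_j}^2}{v_j^2}\,d\mu\le\Lambda\,\mathcal R_n(f).$$
The last step applies (14) to the realized sets $\mathcal C_j$. This is legitimate because (14) is a deterministic inequality that holds for every narrow set.

Outside this event we still have $|\hat s|\le Cn$, and so $f|\hat s-s|^2\le Cn^4fM_u^2/u^2$. By (14) for $\mathcal S$, the contribution to the risk is at most $\Lambda n^4e^{-c\ln^2n}\mathcal R_n(f)$. $\Box$

**Proof of Theorem 4.** Put
$$w=n^{-\nu},\qquad h=w^{m/\beta},\qquad H=n^{-1/(2\beta+d-m)},\qquad q=w+|y|.$$
Then $nw^{m+1}h^{d-1}=1$, $w=o(h)$ and $h\le H$.

*1) The band and its envelope.* Let $\lambda=\max\{1,\sup(f+\rho)/q^m\}$, which is finite. By (5), every $\varphi$ admissible in (1) satisfies
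$$|\partial_1^j\varphi(x)|\le Ct^{\beta-j}+Ct_1^{-j}\Big(\frac{\lambda(q+t_1)^m}{nt_1t^{d-1}}\Big)^{1/2}.\tag{16}$$
The choice $j=0$, $t_1=w$, $t=h$ gives $\rho\le C\sqrt\lambda\,(qw)^{m/2}$. Hence $\lambda\le C+C\sqrt\lambda$, and so
$$\lambda\le C,\qquad\rho\le C(qw)^{m/2},\qquad u\le Cq^m.\tag{17}$$
In particular, (16) also holds for $\varphi\in\Phi(u)$.

Let $x$ lie near $x^0$ on the hyperplane $y=0$, and put $\psi=cw^m\chi_{x,h}$. For small $c$, condition (4) and the inequality $m>1$ give $\|\psi\|\le1$ and $n\int\psi^2/(f+\psi)\le1$. By Lemma 1, $f+\psi\in\mathcal S$, and therefore $\psi\in\Phi(u)$. Consequently both $u$ and $f+\rho$ are of exact order $q^m$ near $x^0$.

*2) Part (a).* If $2j+1\ge m$, take $t_1=t=H$. Otherwise take $t_1=w$, and define $t$ by $t^{2\beta-2j+d-1}=w^{m-2j-1}/n$. In both cases $w\le t_1\le t$ and $t^{\beta-j}=n^{-\gamma_j}$. By (16), $|\partial_1^j\varphi(x^0)|\le Cn^{-\gamma_j}$ on $\Phi(u)$.

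Conversely, the integral $\int_0^ty^{2j}q^{-m}dy$ is at most $Ct^{2j+1-m}\ln n$ in the first case and at most $Cw^{2j+1-m}$ in the second. Thus
$$\varphi=ct^{\beta-j}y^j\chi_{x^0,t}/\ln n$$
is admissible in (1). On its support $|\varphi|\le\rho\le Cu$, so a constant multiple of $\varphi$ lies in $\Phi(u)$. The modulus is therefore at least $cn^{-\gamma_j}/\ln n$. Now apply the Corollary with $p=2$ and a unit mass at $x^0$.

*3) Part (b), lower bound.* We use (14) with $v=u$. For $0<y<w$, the functions $\psi$ of step 1 give $M_u\ge cw^m|s|$, while $u\le Cw^m$. The integrand in (14) is then at least $c|\nabla f|^2/f$. By the Cauchy–Schwarz inequality,
$$\int_0^w\frac{(\partial_1f)^2}{f}\,dy\ge\frac{4f|_{y=w}}w\ge cw^{m-1}.$$

On a fixed subcube where $f\ge c$, test with a multiple of $\chi_{x,t}$ times a linear function vanishing at $x$, with $t=n^{-1/(2\beta+d)}$. This gives $M_u\ge ct^{\beta-1}$. The two regions yield the two terms of the lower bound.

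*4) Part (b), upper bound.* The infimum in $\mathcal R_n(f)$ allows estimates that depend on $f$. Take $\tilde s=s$ for $|y|\ge C_1w$, and $\tilde s=0$ otherwise. By (17), we can choose $C_1$ so that $\rho\le f/2$ on the first region of the cube. Let $g\in U_n(f)$ and $\delta=g-f$. We use the standard interpolation inequality on a ball $B$ of radius $t\le1$:
$$\sup_B|\partial^\alpha\varphi|\le Ct^{-|\alpha|}\big(\sup_B|\varphi|+t^\beta\|\varphi\|\big).$$

For $|y|\le C_1w$, we have $0\le g\le Cw^m$ on the ball of radius $w$ around $x$. The second derivatives of $g$ are therefore at most $Cw^{m-2}$ on this ball. Nonnegativity and Taylor's formula give $|\nabla g(x)|\le g(x)/t+Cw^{m-2}t$ for all $t\le w$. Optimizing over $t$ gives $|\nabla g|^2/g\le Cw^{m-2}$. This region contributes at most $Cw^{m-1}$.

For $|y|\ge C_1w$, interpolation gives $|s|\le C/q$. The integrand of the loss is then at most
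$$Cq^{-m}\big(|\nabla\delta|^2+\rho^2/q^2\big).$$

If $q\le H$, apply (16) with $j=0$, $t_1=q$ and $t=\max(q,h)$. Both $t^{2\beta}$ and $\rho^2$ are at most $Cq^{m-1}w^{m+1}$, and this remains true on the ball of radius $q/2$. Interpolation on that ball bounds the integrand by $Cw^{m+1}q^{-3}$. Its integral is at most $Cw^{m-1}$.

If $q\ge H$, take $t_1=t=(q^m/n)^{1/(2\beta+d)}\le q$. Then $\rho\le Ct^\beta$ and $|\nabla\delta|\le Ct^{\beta-1}$. The integrand is at most $Ct^{2\beta-2}q^{-m}$, which is a power function of $q$. Its integral is therefore at most
$$C\ln n\,\Big(\frac1{nH^{d+1}}+n^{-(2\beta-2)/(2\beta+d)}\Big).$$
Finally, $1/(nH^{d+1})\le1/(nw^2h^{d-1})=w^{m-1}$. Adding the three regions completes the proof. $\Box$
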